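\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\bt}{\bar\theta}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Local Stochastic Approximation with Any Number of Local Steps:\\ Tight Error Bounds and a Resonance Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many algorithms in federated and reinforcement learning are instances of local stochastic approximation, in which $N$ agents with different strongly monotone operators process Markovian data and average their iterates every $H$ steps. We prove a finite-time bound on the mean square error that holds for every $H$, under a condition on the step size $\alpha$ that involves neither $H$ nor $N$. Matching examples show that its steady-state part is the worst-case error, up to universal constants, in all parameters simultaneously. The error caused by noise in the local steps is smaller, by a factor of the condition number, than in previous bounds for monotone operators. The error caused by heterogeneity has a threshold at $\alpha HL=2\pi$, where $L$ is the Lipschitz constant: it grows by a factor of the condition number as this value is approached. Drawing the number of local steps at random removes the threshold. We also give rates without logarithmic factors for time-varying step sizes.
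\end{abstract}

\section{Introduction}

This paper concerns local stochastic approximation (SA), the federated form of the Robbins--Monro method. Each of $N$ agents observes noisy values of its own operator, and together they seek the root of the sum. They take $H$ steps separately, a coordinator averages the results, and the process repeats. Local stochastic gradient descent (SGD), local gradient descent-ascent and federated temporal-difference (TD) learning all have this form. In the last two the operators are not gradients, and in reinforcement learning the samples are dependent.

Doan \cite{Doan} analyzed the method for strongly monotone Lipschitz operators and Markovian data. That paper bounds the mean square error by a decaying term plus $O(\alpha\log(1/\alpha))$ for a constant step size $\alpha$, and by $O(\log k/k)$ after $k$ rounds for decreasing step sizes. The bounds do not improve with $N$, and the admissible step size shrinks like $1/(NH)$. Later work obtained a speedup in $N$. To our knowledge, it did not determine the actual cost of the local steps.

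We determine this cost. Let $\mu$ and $L$ be the monotonicity and Lipschitz constants, let $\kappa=L/\mu$, and let $\tau$ be the mixing time. Let $\sigma$ and $\zeta$ measure the noise and the heterogeneity at the solution. Put
\begin{equation}\label{eq:hme}
h=\alpha H,\qquad m=\min\{H,\tau\},\qquad \varepsilon=\max\Big\{0,\,1-\frac{hL}{2\pi}\Big\}.
\end{equation}
For $\alpha\lesssim\mu/(\tau L^2)$, $H\ge2$, $N\ge2$ and $\kappa\ge20$, Theorems \ref{thm:const} and \ref{thm:lower} show that the worst-case long-run mean square error is, up to universal constants,
\begin{equation}\label{eq:E}
\Ecal=\frac{\alpha\tau\sigma^2}{\mu N}+\frac{\alpha m\sigma^2}{\mu}\min\{1,hL\}+\kappa^2\alpha^2m^2\sigma^2+b^2,
\qquad b^2=\frac{\zeta^2}{\mu^2}\min\Big\{h^2L^2,\frac{\mu h}{\varepsilon^2},1\Big\}.
\end{equation}
Here $\mu h/0=\infty$. The first term is the variance, with linear speedup. The second is the bias that a nonlinear operator creates from the fluctuations of the local iterates. The third is the bias from temporal correlation, and the fourth is the bias from heterogeneity.

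The last term has order $\zeta^2/(\kappa\mu^2)$ at $hL=\pi$ and order $\zeta^2/\mu^2$ at $hL=2\pi$. The reason is a resonance. At $hL=2\pi$ a local iterate can complete a full rotation within one round, so the disagreement among the agents disappears just when the coordinator averages. We show that a random number of local steps prevents this.

\subsection{Related works}

\emph{Markovian data.} Khodadadian et al.\ \cite{Khod} proved linear speedup for local SA with operators that contract in a general norm. For small $\alpha$, their bound has terms of order $\alpha\tau_\alpha^2/N$, $H\alpha^2\tau_\alpha$ and $H^2\alpha^2\tau_\alpha$, where $\tau_\alpha$ has order $\tau\log(1/\alpha)$. Mangold et al.\ \cite{Scafflsa} identified the heterogeneity bias for linear operators, treating Markovian data by subsampling. For federated SARSA, \cite{Sarsa} obtains linear speedup with linear dependence on $\tau$, up to a term of order $\alpha^2\tau^2$. Zhu et al.\ \cite{Zhu} reach the rate $\tilde O(1/(NHk))$ with a corrected local step, assuming monotonicity only of the average operator. Thus linear speedup itself is known. Our contribution is the sharp size of the other three terms in \eqref{eq:E}, for all $H$.

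\emph{Independent data.} For strongly monotone problems, the analyses of local descent-ascent \cite{Deng} and local extragradient \cite{Bez} require $hL\lesssim1$ or less. In our notation, the cost of the local steps in \cite{Bez} is
\begin{equation}\label{eq:old}
\tilde O\Big(\frac{\kappa^2\sigma^2}{\mu^2Hk^2}+\frac{\kappa^2\zeta^2}{\mu^2k^2}\Big).
\end{equation}
Theorem \ref{thm:tv} improves both terms, even for independent data. The recent works \cite{WK,DNG} on federated variational inequalities treat unbiased oracles and mainly identical agents.

For gradient operators much more is known, including lower bounds \cite{Kol,Wood,Glasgow}. The second term of \eqref{eq:E} shows that general monotone operators behave as well as gradients in this respect. Wang \cite{MWang} computes the exact worst-case bias of local gradient steps on quadratics and of proximal steps on convex functions. That formula already implies a bound free of $L$ in those settings, where no resonance occurs. Malinovsky et al.\ \cite{Mal} study the noise-free method through its fixed point, and also consider random communication times.

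\emph{Borrowed ideas.} Correcting a Lyapunov function by a solution of the Poisson equation is classical \cite{BMP}. The constant $2\pi$ comes from Yorke's theorem that a nonconstant periodic orbit of an $L$-Lipschitz vector field has period at least $2\pi/L$ \cite{Yorke}. We adapt the proof by Wirtinger's inequality \cite{BFM} to orbits that are closed by averaging. One of our examples uses a kink to convert noise into bias, as in \cite{Wood,Glasgow}. Another uses the bias of order $\alpha\tau$ in linear Markovian SA \cite{Huo}.

\section{Local stochastic approximation}

Agent $i\in\{1,\dots,N\}$ observes a stream $X_i^0,X_i^1,\dots$ in a finite set $\mathcal X_i$, with limiting distribution $\pi_i$. It can evaluate a map $F_i(\cdot\,;x):\R^d\to\R^d$ at its current sample $x$. The goal is to find $\theta^*$ with
\[
\sum_{i=1}^NF_i(\theta^*)=0,\qquad\text{where}\quad F_i(\theta)=\sum_{x\in\mathcal X_i}\pi_i(x)F_i(\theta;x).
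\]

\medskip\noindent\textbf{Algorithm 1 (Local SA).} Fix $\bt^0\in\R^d$ and set $n_0=0$. In round $k=0,1,\dots$:
\begin{enumerate}
\item Every agent sets $\theta_i^{k,0}=\bt^k$ and computes
\[
\theta_i^{k,t+1}=\theta_i^{k,t}-\alpha_kF_i(\theta_i^{k,t};X_i^{n_k+t}),\qquad t=0,\dots,H_k-1.
\]
\item The coordinator sets $\bt^{k+1}=\frac1N\sum_i\theta_i^{k,H_k}$ and $n_{k+1}=n_k+H_k$.
\end{enumerate}

The usual \emph{periodic rule} is $H_k=H$. We also consider a \emph{randomized rule}. It takes $H_k=H$ if $\alpha_kHL\le1$. Otherwise it draws $H_k$ uniformly from $\{2,\dots,H\}$, independently of the data and of the other draws.

\section{Convergence analysis}

We first treat constant step sizes, then time-varying ones, and finally prove lower bounds. The following assumptions are in force throughout.

\begin{assump}\label{a:mix}
The stream of agent $i$ is adapted to a filtration $(\Fcal_i^n)_n$, and these filtrations are independent across agents. There is an integer $\tau\ge1$ such that, for all $i,n,t$,
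\[
\|\mathbb P(X_i^{n+t}\in\cdot\mid\Fcal_i^n)-\pi_i\|_{TV}\le\delta_t:=2^{-\lfloor t/\tau\rfloor}.
\]
\end{assump}
\begin{assump}\label{a:lip}
Every map $F_i(\cdot\,;x)$ is $L$-Lipschitz.
\end{assump}
\begin{assump}\label{a:mon}
There is $\mu>0$ such that $\ip{F_i(\theta)-F_i(\theta')}{\theta-\theta'}\ge\mu\|\theta-\theta'\|^2$ for all $i,\theta,\theta'$.
\end{assump}

Independent irreducible aperiodic Markov chains satisfy Assumption \ref{a:mix} from any initial states, with $\tau$ the largest mixing time at accuracy $1/4$ \cite[Section 4.5]{LP}. So we assume no more than \cite{Doan}.

As in \cite{Khod,Zhu}, each local step uses the next sample of the stream. The indexing printed in \cite{Doan} instead uses state $k+t$ of the chain at step $t$ of round $k$, so that rounds overlap. Our upper bounds for the periodic rule cover this reading with $H(\tau+H)$ in place of $\tau$: during round $k$, let $\Fcal_i^n$ be generated by the chain up to time $k+H-1$.

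Let $\sigma$ and $\zeta$ be any numbers with
\begin{equation}\label{eq:sz}
\max_{i,x}\|F_i(\theta^*;x)-F_i(\theta^*)\|\le\sigma,\qquad \frac1N\sum_i\|F_i(\theta^*)\|^2\le\zeta^2.
\end{equation}
The letters $C$ and $c$ denote positive universal constants that may change from line to line.

\paragraph{Notation for the proofs.} Translate so that $\theta^*=0$. We stack the agents' vectors as $U=(u_1,\dots,u_N)$, with inner product $\ip U{U'}=\frac1N\sum_i\ip{u_i}{u_i'}$. A point $\theta$ is identified with the \emph{consensus vector} $(\theta,\dots,\theta)$, which has the same norm. Averaging is the orthogonal projection $\Pi$ onto consensus vectors. The stacked maps $F(U)=(F_i(u_i))_i$ and $F(U;X^n)=(F_i(u_i;X_i^n))_i$ are $L$-Lipschitz, and $F$ is $\mu$-strongly monotone. The vector $g=F(0)$ satisfies $\Pi g=0$ and $\|g\|\le\zeta$.

Let $\Fcal^n=\bigvee_i\Fcal_i^n$, $\E_n=\E[\,\cdot\mid\Fcal^n]$, and $\|Y\|_2=(\E\|Y\|^2)^{1/2}$. For $r\ge n$, the noise at time $r$ as predicted at time $n$ is the random map
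\[
\xi^{r|n}(U)=\Big(\sum_x\big[\mathbb P(X_i^r=x\mid\Fcal_i^n)-\pi_i(x)\big]F_i(u_i;x)\Big)_i.
\]
Thus $\xi^{n|n}(U)=F(U;X^n)-F(U)$. If $n\le s\le r$ and $U$ is $\Fcal^n$-measurable, then $\E_n\xi^{r|s}(U)=\xi^{r|n}(U)$. We often use $\sum_{t<\ell}\delta_t\le2\min\{\ell,\tau\}$. All lemmas are proved in the Appendix.

\begin{lem}\label{lem:mix}
The map $\xi^{r|n}$ is $2L\delta_{r-n}$-Lipschitz, and
\[
\|\xi^{r|n}(0)\|\le2\sigma\delta_{r-n},\qquad \|\Pi\xi^{r|n}(0)\|_2\le2\sigma\delta_{r-n}(N^{-1/2}+\delta_n).
\]
\end{lem}

\subsection{Constant step sizes}

Let $\alpha_k=\alpha$, where
\begin{equation}\label{eq:step}
0<\alpha\le\frac{c_0\,\mu}{\tau L^2}.
\end{equation}
Here $c_0\le1/4$ is a small universal constant chosen in the proof of Theorem \ref{thm:const}. The constants $C$ in that proof and in the lemmas do not depend on it.

Define $h,m,\varepsilon,b,\Ecal$ by \eqref{eq:hme} and \eqref{eq:E}. \emph{For the randomized rule we assume $\mu h\le1$ and replace $\varepsilon$ by $1$.} For both rules $b^2\ge(\zeta/\mu)^2\min\{h^2L^2,\mu h,1\}$. Since $\alpha m\le\min\{h,\alpha\tau\}$, this and \eqref{eq:step} give
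\begin{equation}\label{eq:b}
\kappa\alpha m\zeta\le b,\qquad\text{and}\qquad h\zeta\le b\quad\text{if }\mu h\le1.
\end{equation}

We compare Algorithm 1 with a \emph{noise-free run} $z^{k,t}$, which uses $F(\cdot)$ in place of $F(\cdot\,;X^n)$ and the same numbers $H_k$. The next lemma controls this run and is the source of the threshold $2\pi$.

\begin{lem}\label{lem:det}
Let \eqref{eq:step} hold.
\begin{enumerate}
\item[(a)] Under the periodic rule, one noise-free round is a contraction. The run started at its fixed point $x^\dagger$ satisfies $\|z^{k,t}\|\le Cb$ for $0\le t\le H$.
\item[(b)] Under the randomized rule with $hL>1$, the run started at $0$ satisfies $\|z^{k,t}\|\le Z_k:=\|z^{k,0}\|+h\zeta$, and $\E Z_k^2\le Cb^2$.
\end{enumerate}
\end{lem}

The second lemma splits a block of local steps into a contracting part $Y$, a predictable noise term $a$, and a centered fluctuation $M$. Its main point is that the variance of the local iterates enters \eqref{eq:Y} with the factor $L$. Bounding their drift by Young's inequality would give $L^2/\mu$.

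\begin{lem}\label{lem:block}
Let \eqref{eq:step} hold, let $U^0,z^0$ be $\Fcal^n$-measurable, and let $\ell\ge1$ satisfy $\eta:=\alpha\ell\le1/L$. For $t<\ell$ define
\[
U^{t+1}=U^t-\alpha F(U^t;X^{n+t}),\qquad z^{t+1}=z^t-\alpha F(z^t).
\]
Put $m_\ell=\min\{\ell,\tau\}$ and $S=\sigma+L\|U^0\|+\eta L\zeta$. Write $U^\ell=Y-a+M$, where
\[
a=\alpha\sum_{t<\ell}\xi^{n+t|n}(U^0),\qquad Y=\E_nU^\ell+a,\qquad M=U^\ell-\E_nU^\ell.
\]
Then $\E_n\|\Pi M\|^2=\E_n\|M\|^2/N$, and
\begin{gather}
\max_{t\le\ell}\|U^t\|\le3\big(\|U^0\|+\eta(\sigma+\zeta)\big),\qquad\|a\|\le C\alpha m_\ell S,\qquad\E_n\|M\|^2\le C\alpha m_\ell\eta S^2,\label{eq:aM}\\
\|Y-z^\ell\|^2\le\ee^{-\mu\eta}\|U^0-z^0\|^2+C\alpha m_\ell\eta^2LS^2+C\frac\eta\mu\alpha^2m_\ell^2L^2(S^2+\zeta^2).\label{eq:Y}
\end{gather}
\end{lem}

\begin{thm}\label{thm:const}
Let $\alpha$ satisfy \eqref{eq:step}. Under the periodic rule, for all $N\ge1$, $H\ge1$ and $k\ge0$,
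\begin{equation}\label{eq:main}
\E\|\bt^k-\theta^*\|^2\le C\ee^{-\mu hk/8}\big(\|\bt^0-\theta^*\|^2+\alpha^2\tau^2\sigma^2\big)+C\Ecal.
\end{equation}
Under the randomized rule with $\mu h\le1$, the same bound holds with $\varepsilon$ replaced by $1$.
\end{thm}

\begin{remark}
Compared with \cite[Theorem 1]{Doan}, the term linear in $\alpha$ is divided by $N$ instead of multiplied by it, and the logarithm is gone. The contraction rate and the step-size range are no longer divided by $N$, and $H$ is unrestricted. The term $\alpha^2\tau^2\sigma^2$ accounts for streams that start away from stationarity. In the long run the correlation bias depends on $\min\{H,\tau\}$ rather than $\tau$, so frequent averaging reduces it.
\end{remark}

\begin{proof}
Let $z^{k,t}$ be the run from Lemma \ref{lem:det}, and put $e_k=\bt^k-z^{k,0}$. Since $\E\|z^{k,0}\|^2\le Cb^2$, it suffices to bound $\E\|e_k\|^2$ by the right side of \eqref{eq:main} with $e_0$ in place of $\bt^0-\theta^*$.

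\medskip\noindent\emph{Case 1: $hL\le1$.} The two rules coincide, and the two definitions of $b$ agree up to a constant. We have $z^{k,0}=x^\dagger$ and $\mu h\le1$. Apply Lemma \ref{lem:block} to the whole of round $k$, with $n=kH$ and $\ell=H$. After averaging,
\[
e_{k+1}=p-A+\Pi M,\qquad p=\Pi(Y-z^{k,H}),\qquad A=\Pi a.
\]
Since $\E_ne_{k+1}=p-A$ and $\|p-A\|^2\le\|p\|^2-2\ip{p-A}A$,
\begin{equation}\label{eq:one}
\E\|e_{k+1}\|^2\le\E\|p\|^2+\tfrac1N\E\|M\|^2-2\E\ip{e_{k+1}}A.
\end{equation}
To handle the last term, define
\[
\psi_k(U)=\sum_{r\ge kH}\Pi\xi^{r|kH}(U),\qquad W_k=\E\|e_k\|^2-2\alpha\E\ip{e_k}{\psi_k(\bt^k)}.
\]
The map $\psi_k$ is $4\tau L$-Lipschitz, and $A=\alpha\big(\psi_k(\bt^k)-\E_n\psi_{k+1}(\bt^k)\big)$. With $\Delta=\bt^{k+1}-\bt^k=e_{k+1}-e_k$, inequality \eqref{eq:one} becomes
\begin{align}
W_{k+1}-W_k\le{}&\E\|p\|^2+\tfrac1N\E\|M\|^2-\E\|e_k\|^2\notag\\
&-2\E\ip\Delta{A+\alpha\psi_{k+1}(\bt^{k+1})}-2\alpha\E\ip{e_k}{\psi_{k+1}(\bt^{k+1})-\psi_{k+1}(\bt^k)}.\label{eq:W}
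\end{align}

We bound the right side in terms of
\[
s_k=\sigma(N^{-1/2}+\delta_{kH})+hL\sigma+Lb+L\|e_k\|_2.
\]
By \eqref{eq:b}, \eqref{eq:aM} and Lemma \ref{lem:det}, all iterates of round $k$ satisfy $L\|U^t\|_2\le Cs_k$, and so does $\bt^{k+1}$. Also $\Delta=-\alpha\sum_{t<H}\Pi F(U^t;X^{n+t})$ and $\Pi F(0;X^r)=\Pi\xi^{r|r}(0)$. Lemma \ref{lem:mix} therefore gives
\begin{equation}\label{eq:sizes}
\|\Delta\|_2\le Chs_k,\qquad\|A\|_2\le C\alpha\tau s_k,\qquad\|\psi_k(\bt^k)\|_2+\|\psi_{k+1}(\bt^{k+1})\|_2\le C\tau s_k.
\end{equation}
Hence the second line of \eqref{eq:W} is at most $C\alpha\tau hs_k^2$.

For the first line, note that $\E S^2\le C(\sigma^2+s_k^2)$. By \eqref{eq:b}--\eqref{eq:Y},
\begin{align*}
\E\|p\|^2+\tfrac1N\E\|M\|^2
&\le\Big(1-\frac{\mu h}2\Big)\E\|e_k\|^2+C\alpha mh\Big(\frac1N+hL+\frac{\alpha mL^2}\mu\Big)(\sigma^2+s_k^2)+C\mu hb^2\\
&\le\Big(1-\frac{\mu h}2\Big)\E\|e_k\|^2+C\mu h\Ecal+C\alpha\tau hs_k^2.
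\end{align*}
The quantity $\alpha\tau h^2L^2\sigma^2/\mu$ is at most the second term of $\Ecal$ if $H\ge\tau$. If $H<\tau$, it is at most $h^2\sigma^2$ and hence at most the third term. Thus \eqref{eq:step} yields
\begin{equation}\label{eq:s}
\frac{\alpha\tau}\mu s_k^2\le Cc_0\E\|e_k\|^2+C\Ecal+C\frac{\alpha\tau}\mu\sigma^2\delta_{kH}^2.
\end{equation}
For small enough $c_0$ we obtain
\[
W_{k+1}\le W_k-\tfrac38\mu h\,\E\|e_k\|^2+C\mu h\Ecal+C\alpha\tau h\sigma^2\delta_{kH}^2.
\]
By \eqref{eq:sizes}, \eqref{eq:s} and $\alpha\tau\mu\le1$, again for small $c_0$,
\begin{equation}\label{eq:equiv}
\big|W_k-\E\|e_k\|^2\big|\le\tfrac14\E\|e_k\|^2+C\alpha^2\tau^2s_k^2\le\tfrac12\E\|e_k\|^2+C\Ecal+C\alpha^2\tau^2\sigma^2\delta_{kH}^2.
\end{equation}
With $\beta=1-\mu h/4$, the last two displays imply
\[
W_{k+1}\le\beta W_k+C\mu h\Ecal+C\alpha\tau h\sigma^2\delta_{kH}^2.
\]

Since $\beta\ge\ee^{-\mu h/2}\ge\ee^{-H/(2\tau)}$, we have $\delta_{jH}^2\le4\ee^{-jH/\tau}\le4\beta^j\ee^{-jH/(2\tau)}$. Unrolling the recursion gives
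\[
W_k\le\beta^kW_0+C\Ecal+C\beta^k\alpha\tau h\sigma^2(1+2\tau/H).
\]
The factor $\alpha\tau h\sigma^2(1+2\tau/H)$ is at most $3\Ecal$ if $H\ge\tau$, and at most $3\alpha^2\tau^2\sigma^2$ otherwise. Applying \eqref{eq:equiv} at times $0$ and $k$ completes this case.

\medskip\noindent\emph{Case 2: $hL>1$.} Now $H>\tau$, so the second term of $\Ecal$ is $\alpha\tau\sigma^2/\mu$. Let $Z_k$ be the bound on $\|z^{k,t}\|$ from Lemma \ref{lem:det}, with $Z_k=Cb$ for the periodic rule. Put $G_k=\sigma^2+\zeta^2+L^2Z_k^2$.

Condition on the sequence $(H_j)$. Divide round $k$ into blocks of length $\lfloor1/(\alpha L)\rfloor\ge1/(2\alpha L)$, allowing the first block to be shorter. There are $J\le1+2\alpha LH_k\le3hL$ blocks. Let $e$ and $e'$ denote $U-z$ at the start and end of one block, and let $\gamma=1/(32\kappa)$. In the notation of Lemma \ref{lem:block},
\[
\E_n\|e'\|^2\le(1+\gamma)\|Y-z^\ell\|^2+(1+1/\gamma)\|a\|^2+\E_n\|M\|^2.
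\]
By \eqref{eq:step} and $\eta L\le1$, each of $\kappa\|a\|^2$, $\E_n\|M\|^2$ and the last two terms of \eqref{eq:Y} is at most $C(\alpha\tau/L)(G_k+L^2\|e\|^2)$. Moreover $\alpha\tau L\le c_0/\kappa$ and $\mu\eta\le1$. For small $c_0$ it follows that
\[
\E_n\|e'\|^2\le\ee^{2\gamma-\mu\eta}\|e\|^2+C\frac{\alpha\tau}LG_k.
\]

For every block but the first, $2\gamma-\mu\eta\le-1/(4\kappa)$. The additive terms therefore accumulate with total weight at most $C\min\{hL,\kappa\}$. Since $1/\kappa<\mu h$, the product of the multiplicative factors is
\[
\exp(2\gamma J-\mu\alpha H_k)\le\exp\big(\tfrac1{16}\mu h-\tfrac78\mu\alpha H_k\big).
\]
For the periodic rule this is at most $\ee^{-\mu h/8}$. For the randomized rule, use $\ee^{-x}\le1-x/2$ on $[0,1]$ and $\E H_k\ge H/2$. The mean of the factor is then at most $\ee^{\mu h/16}(1-7\mu h/32)\le\ee^{-\mu h/8}$, and $H_k$ is independent of $e_k$.

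Averaging does not increase norms, so for both rules
\[
\E\|e_{k+1}\|^2\le\ee^{-\mu h/8}\E\|e_k\|^2+C\min\{\mu h,1\}\frac{\alpha\tau}\mu(\sigma^2+\zeta^2+L^2b^2).
\]
Finally, $\alpha\tau\le\min\{h,1/\mu\}$ gives $\alpha\tau\zeta^2/\mu\le b^2$, and $\alpha\tau L^2/\mu\le1$. The additive term is thus at most $C(1-\ee^{-\mu h/8})\Ecal$. Unrolling proves \eqref{eq:main}.
\end{proof}

\subsection{Time-varying step sizes}

We use step sizes of order $1/(\mu Hk)$ that are constant on stages of doubling length. Set
\[
\alpha_0=\min\Big\{\frac{c_0\mu}{\tau L^2},\frac1{LH}\Big\}\ \text{ (periodic rule)},\qquad
\alpha_0=\min\Big\{\frac{c_0\mu}{\tau L^2},\frac1{\mu H}\Big\}\ \text{ (randomized rule)}.
\]
Let $K=\lceil C_1/(\mu\alpha_0H)\rceil$, where $C_1$ is a large universal constant. Stage $j=0,1,\dots$ consists of $2^jK$ rounds with step size $2^{-j}\alpha_0$. The schedule does not depend on $N$, $\sigma$, $\zeta$ or the horizon. The number $K$ has order $\kappa+\kappa^2\tau/H$ for the periodic rule and $1+\kappa^2\tau/H$ for the randomized rule.

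\begin{thm}\label{thm:tv}
For either rule with the schedule above, and all $k\ge K$,
\begin{align*}
\E\|\bt^k-\theta^*\|^2\le{}&C\Big(\frac Kk\Big)^3\|\bt^0-\theta^*\|^2+\frac{C\tau\sigma^2}{\mu^2Hk}\Big(\frac1N+\min\Big\{1,\frac\kappa k\Big\}+\frac{\kappa^2\tau}{Hk}\Big)\\
&+\frac{C\zeta^2}{\mu^2}\min\Big\{\frac1k,\frac{\kappa^2}{k^2}\Big\}.
\end{align*}
\end{thm}

\begin{remark}
If $H\ge\kappa\tau$, the noise terms give linear speedup after $k\ge\kappa N$ rounds, whereas \eqref{eq:old} requires $k\ge\kappa^2N$. The heterogeneity term improves on \eqref{eq:old} by the factor $\kappa^2/k$ when $k<\kappa^2$. For the randomized rule with $H\ge\kappa^2\tau$, the whole bound is at most
\[
C\|\bt^0-\theta^*\|^2/k^3+C(\zeta^2+\tau\sigma^2/H)/(\mu^2k).
\]
The Lipschitz constant then affects only the amount of local work, and not this bound on the number of rounds.
\end{remark}

\begin{proof}
Define
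\[
R(\alpha)=\frac{\alpha\tau\sigma^2}\mu\Big(\frac1N+\min\{1,\alpha HL\}+\frac{\alpha\tau L^2}\mu\Big)+\frac{\zeta^2}{\mu^2}\min\{(\alpha HL)^2,\mu\alpha H\},
\]
and let $R_j=R(2^{-j}\alpha_0)$, so that $R_j\le4R_{j+1}$. Under the periodic rule $hL\le1$ in every stage, so $\varepsilon\ge1/2$. Hence, for both rules, $\Ecal+\alpha^2\tau^2\sigma^2\le CR_j$ in stage $j$.

Condition on the draws and on $\Fcal^n$ at the start of a stage. The shifted streams again satisfy Assumption \ref{a:mix}, so Theorem \ref{thm:const} applies. Let $D_j$ be the mean square error at the start of stage $j$. The product of $\mu h$ and the length of the stage is $\mu\alpha_0HK\in[C_1,C_1+1]$. For large $C_1$ we get $D_{j+1}\le D_j/8+CR_j$, and hence $D_j\le8^{-j}D_0+CR_j$. By Theorem \ref{thm:const} again, the error throughout stage $j$ is at most $C8^{-j}D_0+CR_j$.

If round $k\ge K$ lies in stage $j$, then $k\le2^{j+1}K$. Thus $8^{-j}\le8(K/k)^3$ and $2^{-j}\alpha_0\le C/(\mu Hk)$. Substituting into $R$ gives the claim.
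\end{proof}

\subsection{Lower bounds}

Fix $N\ge2$, $\tau\ge1$, $\sigma,\zeta\ge0$, and $\mu,L$ with $\kappa\ge20$. A \emph{problem} is a family of operators on $\R^3$ and independent ergodic Markov chains that satisfy Assumptions \ref{a:mix}--\ref{a:mon} and \eqref{eq:sz}, with $\theta^*=0$. It is \emph{noise-free} if the operators do not depend on the samples.

\begin{lem}\label{lem:noise}
Let $H\ge2$ and let \eqref{eq:step} hold. For each of the first three terms of $\Ecal$ there is a problem on which the periodic rule, started at $0$, has $\liminf_k\E\|\bt^k\|^2$ at least $c$ times that term.
\end{lem}

\begin{lem}\label{lem:rot}
For every $\omega\in[10\mu,L/2]$ there is a noise-free problem with the following properties.
\begin{enumerate}
\item[(a)] For $\alpha\le\mu/L^2$ and $H\ge2$, the fixed point satisfies $\|x^\dagger\|\ge c(\zeta/\omega)\min\{1,h\omega^2/\mu\}$.
\item[(b)] There is $\bt^0$ with $\|\bt^0\|\le\zeta/\mu$ such that $\|\bt^k\|\ge c\zeta\omega/(\omega^2+k\mu^2)$ for all $k$ and all sequences $0<\alpha_j\le\mu/L^2$, $H_j\ge2$.
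\end{enumerate}
\end{lem}

\begin{lem}\label{lem:res}
Let \eqref{eq:step} hold, with $\varepsilon\le1/10$ and $\mu h\le1/10$. There is a noise-free problem with
\[
\|x^\dagger\|^2\ge c\,\frac{\zeta^2}{\mu^2}\cdot\frac{\mu h}{\mu h+\varepsilon^2}.
\]
\end{lem}

\begin{thm}\label{thm:lower}
\begin{enumerate}
\item[(a)] For every $H\ge2$ and every $\alpha$ satisfying \eqref{eq:step}, there is a problem on which the periodic rule, started at $\theta^*$, satisfies
\[
\liminf_{k\to\infty}\E\|\bt^k-\theta^*\|^2\ge c\,\Ecal.
\]
\item[(b)] For every $k\ge1$ there are a noise-free problem and a point $\bt^0$ within $\zeta/\mu$ of $\theta^*$ such that, for all choices of $0<\alpha_j\le\mu/L^2$ and $H_j\ge2$,
\[
\|\bt^k-\theta^*\|^2\ge c\,\frac{\zeta^2}{\mu^2}\min\Big\{\frac1k,\frac{\kappa^2}{k^2}\Big\}.
\]
\end{enumerate}
\end{thm}

\begin{remark}
Part (a) shows that the steady-state term in Theorem \ref{thm:const} is sharp, including the location and shape of the resonance. Part (b) holds for each realization of the schedule, so it covers random and adaptive schedules. None of them improves the heterogeneity term of Theorem \ref{thm:tv}. Both parts concern Algorithm 1. They do not apply to methods that correct the local step, such as those of \cite{Scafflsa,Zhu}.
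\end{remark}

\begin{proof}
(a) The largest term of $\Ecal$ is at least $\Ecal/4$, so we may use a different problem for each term. Lemma \ref{lem:noise} covers the first three. Lemma \ref{lem:res} covers $b^2$ when $\varepsilon\le1/10$ and $\mu h\le1/10$.

Otherwise $b^2\le100(\zeta/\mu)^2\min\{h^2L^2,\mu h,1\}$. Apply Lemma \ref{lem:rot}(a) with $\omega$ the point of $[10\mu,L/2]$ nearest to $\sqrt{\mu/h}$. According as $\sqrt{\mu/h}$ lies above, inside or below this interval, $\|x^\dagger\|$ is at least $c\zeta hL/\mu$, $c\zeta\sqrt{h/\mu}$ or $c\zeta/\mu$. Each is at least $cb$.

(b) Apply Lemma \ref{lem:rot}(b) with $\omega$ the point of the interval nearest to $\mu\sqrt k$. The same three cases give the lower bounds $c\zeta\kappa/(\mu k)$, $c\zeta/(\mu\sqrt k)$ and $c\zeta/\mu$ on $\|\bt^k\|$.
\end{proof}

\section{Motivating applications}

\subsection{Federated learning and saddle-point problems}

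Suppose agent $i$ has a loss $G_i(u,v;x)$ with an $L$-Lipschitz gradient, whose mean is $\mu$-strongly convex in $u$ and $\mu$-strongly concave in $v$. Then $F_i=(\nabla_uG_i,-\nabla_vG_i)$ satisfies Assumptions \ref{a:lip} and \ref{a:mon}. Algorithm 1 is local gradient descent-ascent, or local SGD if $v$ is absent. Theorems \ref{thm:const} and \ref{thm:tv} apply with Markovian data, and they measure heterogeneity only at the solution.

\subsection{Multi-task reinforcement learning}

Let agent $i$ follow a fixed policy in its own finite ergodic environment, with discount factor $\gamma<1$ and features $\|\phi_i(s)\|\le1$. For a transition $x=(s,r,s')$, TD(0) uses
\[
F_i(\theta;x)=\phi_i(s)\big[(\phi_i(s)-\gamma\phi_i(s'))^\top\theta-r\big].
\]
Assumption \ref{a:lip} holds with $L=2$. If $\E_{\pi_i}[\phi_i(s)\phi_i(s)^\top]\succeq\lambda I$ for all $i$, then stationarity and the Cauchy--Schwarz inequality give Assumption \ref{a:mon} with $\mu=(1-\gamma)\lambda$. Theorem \ref{thm:tv} gives the leading term $\tau\sigma^2/((1-\gamma)^2\lambda^2NHk)$ for the last iterate, without projections or discarded samples. Since we never differentiate the operators, the results also cover Q-learning with linear features whenever its mean operators satisfy Assumption \ref{a:mon}.

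\section{Concluding remark}

We have determined, up to universal constants, the worst-case long-run error of local SA with Markovian data for every number $H\ge2$ of local steps. Periodic averaging resonates at $\alpha HL=2\pi$, and random round lengths remove the resonance. Our proofs use the monotonicity of each agent's mean operator. We do not know the sharp bound when only the average operator is monotone, or when the operators contract in a non-Euclidean norm.

\begin{thebibliography}{99}
\bibitem{Doan} T. T. Doan, ``Local stochastic approximation: A unified view of federated learning and distributed multi-task reinforcement learning algorithms,'' arXiv:2006.13460.
\bibitem{Khod} S. Khodadadian, P. Sharma, G. Joshi, and S. T. Maguluri, ``Federated stochastic approximation under Markov noise and heterogeneity: Applications in reinforcement learning,'' arXiv:2206.10185.
\bibitem{Scafflsa} P. Mangold, S. Samsonov, S. Labbi, I. Levin, R. Alami, A. Naumov, and E. Moulines, ``SCAFFLSA: Taming heterogeneity in federated linear stochastic approximation and TD learning,'' arXiv:2402.04114.
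\bibitem{Sarsa} P. Mangold, E. Berthier, and E. Moulines, ``Convergence guarantees for federated SARSA with local training and heterogeneous agents,'' arXiv:2512.17688.
\bibitem{Zhu} F. Zhu, R. W. Heath Jr., and A. Mitra, ``Achieving tighter finite-time rates for heterogeneous federated stochastic approximation under Markovian sampling,'' arXiv:2504.11645.
\bibitem{Deng} Y. Deng and M. Mahdavi, ``Local stochastic gradient descent ascent: Convergence analysis and communication efficiency,'' arXiv:2102.13152.
\bibitem{Bez} A. Beznosikov, P. Dvurechensky, A. Koloskova, V. Samokhin, S. U. Stich, and A. Gasnikov, ``Decentralized local stochastic extra-gradient for variational inequalities,'' arXiv:2106.08315.
\bibitem{WK} G. Wang and S. Kale, ``Faster rates for federated variational inequalities,'' preprint, 2026.
\bibitem{DNG} D. Dvinskikh, K. Novoselov, and A. Gasnikov, ``Federated affine variational inequalities: Exact averaging and complexity limits,'' arXiv:2611.02598.
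\bibitem{Kol} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' ICML, 2020.
\bibitem{Wood} B. Woodworth, K. K. Patel, and N. Srebro, ``Minibatch vs local SGD for heterogeneous distributed learning,'' NeurIPS, 2020.
\bibitem{Glasgow} M. Glasgow, H. Yuan, and T. Ma, ``Sharp bounds for federated averaging (local SGD) and continuous perspective,'' arXiv:2111.03741.
\bibitem{MWang} M. Wang, ``Faster to the wrong answer: The price of local updates in federated optimization,'' arXiv:2611.24057.
\bibitem{Mal} G. Malinovsky, D. Kovalev, E. Gasanov, L. Condat, and P. Richt\'arik, ``From local SGD to local fixed-point methods for federated learning,'' arXiv:2004.01442.
\bibitem{BMP} A. Benveniste, M. M\'etivier, and P. Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
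\bibitem{Yorke} J. A. Yorke, ``Periods of periodic solutions and the Lipschitz constant,'' \emph{Proc. Amer. Math. Soc.}, vol. 22, 1969.
\bibitem{BFM} S. Busenberg, D. Fisher, and M. Martelli, ``Better bounds for periodic solutions of differential equations in Banach spaces,'' \emph{Proc. Amer. Math. Soc.}, vol. 98, 1986.
\bibitem{Huo} D. Huo, Y. Chen, and Q. Xie, ``Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes,'' ACM SIGMETRICS, 2023.
\bibitem{LP} D. A. Levin and Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed. AMS, 2017.
\bibitem{FTT} K. Fan, O. Taussky, and J. Todd, ``Discrete analogs of inequalities of Wirtinger,'' \emph{Monatsh. Math.}, vol. 59, 1955.
\end{thebibliography}

\appendix
\section{Proofs of Lemmas \ref{lem:mix}--\ref{lem:res}}

\subsection{Proof of Lemma \ref{lem:mix}}

The signed measure in the definition of $\xi^{r|n}$ has total mass zero and $\ell^1$ norm at most $2\delta_{r-n}$. Integrating $F_i(u;x)-F_i(u';x)$ against it gives the Lipschitz bound. Integrating $F_i(0;x)-F_i(0)$ shows that each component of $\xi^{r|n}(0)$ has norm at most $2\sigma\delta_{r-n}$. The components are independent, so their average has variance at most $4\sigma^2\delta_{r-n}^2/N$. Its mean is $\E\Pi\xi^{r|0}(0)$, which has norm at most $2\sigma\delta_r\le2\sigma\delta_{r-n}\delta_n$. \qed

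\subsection{Proof of Lemma \ref{lem:det}}

Let $Tz=z-\alpha F(z)$. Since $2\alpha L^2\le\mu$, expanding squares shows that $T$ is $(1-\alpha\mu/2)$-Lipschitz and that
\begin{align}
\|Tz\|&\le(1-\alpha\mu/2)\|z\|+\alpha\zeta,\label{eq:T1}\\
\|Tz\|^2&\le(1-\alpha\mu)\|z\|^2-2\alpha\ip gz+2\alpha^2\zeta^2.\label{eq:T2}
\end{align}

(a) The map $\Pi T^H$ is a contraction. Write $z^t=T^tx^\dagger$ and $Z=\max_{t\le H}\|z^t\|$. The ball of radius $2\zeta/\mu$ is invariant under $T$ and $\Pi$, so $Z\le2\zeta/\mu$. This proves the claim unless $hL\le1$ or $\mu h<\varepsilon^2$.

In both remaining cases $\mu h\le1$ and $\varepsilon\ge\alpha L$. Indeed, $\varepsilon\ge1/2$ in the first, and $\varepsilon^2>\mu\alpha\ge\alpha^2L^2$ in the second. If $H=1$, then $x^\dagger=0$ and $Z\le h\zeta\le b$. So let $H\ge2$, and put $q=z^H-x^\dagger$. Note that $\Pi q=0$.

We first show that the whole orbit is controlled by $q$. For vectors $w^0,\dots,w^{H-1}$ with mean $\bar w$, let $\sd(w)^2=H^{-1}\sum_{t<H}\|w^t-\bar w\|^2$. The discrete Wirtinger inequality \cite{FTT} states that, if $w^H=w^0$, then
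\[
\frac1H\sum_{t<H}\|w^{t+1}-w^t\|^2\ge4\sin^2(\pi/H)\sd(w)^2.
\]
Apply it to $w^t=z^t-tq/H$. The increments of $w$ are the vectors $-\alpha F(z^t)$ minus their mean. Their root mean square is $\alpha\sd(F(z))\le\alpha L\sd(z)$. Using $1/\sin x\le1/x+1$ on $(0,\pi/2]$, we obtain
\[
\sd(w)\le\Big(\frac{hL}{2\pi}+\frac{\alpha L}2\Big)\sd(z)\le\Big(1-\frac\varepsilon2\Big)\sd(z).
\]
Also $\sd(z)\le\sd(w)+\|q\|/\sqrt{12}$, so $\sd(z)\le\|q\|/(\sqrt3\,\varepsilon)$. Summing the increments of $w$ and using $hL\le2\pi$ gives, for $t\le H$,
\begin{equation}\label{eq:orbit}
\|z^t-x^\dagger\|\le\|q\|+hL\sd(z)\le5\|q\|/\varepsilon.
\end{equation}

Now sum \eqref{eq:T2} along the orbit. Orthogonality gives $\|z^H\|^2-\|x^\dagger\|^2=\|q\|^2$ and $\ip g{z^t}=\ip g{z^t-x^\dagger}$. Therefore
\[
\|q\|^2+\mu h\min_{t<H}\|z^t\|^2\le10h\zeta\|q\|/\varepsilon+2h^2\zeta^2.
\]
It follows that $\|q\|\le11h\zeta/\varepsilon$ and $\min_t\|z^t\|^2\le27h\zeta^2/(\mu\varepsilon^2)$. Along the periodic run, the norm grows by at most $\alpha\zeta$ per step and does not grow at averaging. Hence
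\[
Z\le\min_t\|z^t\|+2h\zeta\le8\zeta\sqrt{h/\mu}\,/\varepsilon.
\]

It remains to show that $Z\le C\zeta hL/\mu$ when $hL\le1$. Since $\Pi q=0$, we have $\sum_{t<H}\Pi F(z^t)=0$. Strong monotonicity and \eqref{eq:orbit} then give
\[
\mu\|x^\dagger\|\le\|\Pi F(x^\dagger)\|\le L\max_t\|z^t-x^\dagger\|\le ChL\zeta.
\]
Finally, $Z\le\|x^\dagger\|+h\zeta$ by \eqref{eq:T1}.

\medskip
(b) The bound $\|z^{k,t}\|\le Z_k$ follows from \eqref{eq:T1}. Fix a consensus vector $x$, and put $z^t=T^tx$ and $d_t=\|z^t-\Pi z^t\|$. Then $d_0=0$ and $|\ip g{z^t}|\le\zeta d_t$. By \eqref{eq:T2}, for $t\le H$,
\[
\|\Pi z^t\|^2=\|z^t\|^2-d_t^2\le(1-\alpha\mu)^t\|x\|^2+2\alpha\zeta\sum_{s=1}^Hd_s+2h^2\zeta^2-d_t^2.
\]
Average over $t\in\{2,\dots,H\}$, and let $D^2$ be the average of $d_t^2$. Since $\mu h\le1$, the average of $(1-\alpha\mu)^t$ is at most $1-\mu h/4$. Since $d_1\le\alpha(\zeta+L\|x\|)$ and $\alpha^2L^2\le\mu h/8$,
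\[
2\alpha\zeta d_1\le3h^2\zeta^2+\frac{\mu h}8\|x\|^2,\qquad
2\alpha\zeta\sum_{s=2}^Hd_s-D^2\le2h\zeta D-D^2\le h^2\zeta^2.
\]
Thus $\E\|z^{k+1,0}\|^2\le(1-\mu h/8)\E\|z^{k,0}\|^2+6h^2\zeta^2$. Starting from $0$, this gives $\E\|z^{k,0}\|^2\le48h\zeta^2/\mu=48b^2$. Together with \eqref{eq:b}, this proves the claim. \qed

\subsection{Proof of Lemma \ref{lem:block}}

Condition on $\Fcal^n$, shift time so that $n=0$, and write $\E$ for the conditional expectation. The components of $M$ are independent and centered, so $\E\|\Pi M\|^2=\E\|M\|^2/N$.

\emph{Pathwise bounds.} We have $\|U^{t+1}\|\le(1+\alpha L)\|U^t\|+\alpha(\sigma+\zeta)$ and $(1+\alpha L)^\ell\le3$. This gives the first bound in \eqref{eq:aM}, and therefore
\[
\sigma+L\|U^t\|\le CS,\qquad\|U^{t+1}-U^t\|\le C\alpha(S+\zeta).
\]
The noise-free sequence $y^t$ started at $U^0$ obeys the same bounds. By Lemma \ref{lem:mix}, the partial sums $a^t=\alpha\sum_{s<t}\xi^{s|0}(U^0)$ satisfy $\|a^t\|\le4\alpha m_\ell S$ for $t\le\ell$.

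\emph{Variance.} Write
\[
U^t-y^t=-\alpha\sum_{s<t}\big[F(U^s;X^s)-F(y^s;X^s)\big]-\alpha\sum_{s<t}\xi^{s|s}(y^s).
\]
For $r\ge s$, conditioning on $\Fcal^s$ and using Lemma \ref{lem:mix} gives $|\E\ip{\xi^{s|s}(y^s)}{\xi^{r|r}(y^r)}|\le CS^2\delta_{r-s}$. Hence
\[
\|U^t-y^t\|_2\le\alpha L\sum_{s<t}\|U^s-y^s\|_2+C\alpha S\sqrt{\ell m_\ell}.
\]
By Gr\"onwall's inequality, for $t\le\ell$,
\begin{equation}\label{eq:var}
v_t:=\E\|U^t-\E U^t\|^2\le\E\|U^t-y^t\|^2\le C\alpha m_\ell\eta S^2.
\end{equation}
This completes the proof of \eqref{eq:aM}.

\emph{Correlation with the iterates.} Since $U^{s+1}$ is $\Fcal^s$-measurable, telescoping gives
\[
\E\xi^{t|t}(U^t)-\xi^{t|0}(U^0)=\sum_{s<t}\E\big[\xi^{t|s}(U^{s+1})-\xi^{t|s}(U^s)\big].
\]
By Lemma \ref{lem:mix}, the right side has norm at most $C\alpha m_\ell L(S+\zeta)$. Put $V^t=U^t+a^t$ and $Y^t=\E V^t$, so that $Y^0=U^0$ and $Y^\ell=Y$. Using also $\|F(V^t)-F(U^t)\|\le L\|a^t\|$, we find
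\begin{equation}\label{eq:mean}
Y^{t+1}=Y^t-\alpha\E F(V^t)+\alpha r^t,\qquad\|r^t\|\le C\alpha m_\ell L(S+\zeta).
\end{equation}

\emph{Contraction of the mean.} Let $D^t=Y^t-z^t$ and $B^t=\E F(V^t)-F(z^t)$. The vector $V^t-Y^t$ is centered and has second moment $v_t$. Therefore
\[
\ip{D^t}{B^t}=\E\ip{V^t-z^t}{F(V^t)-F(z^t)}-\E\ip{V^t-Y^t}{F(V^t)-F(Y^t)}\ge\mu\|D^t\|^2-Lv_t,
\]
and $\|B^t\|^2\le L^2(\|D^t\|^2+v_t)$. Since $D^{t+1}=D^t-\alpha B^t+\alpha r^t$ and $4\alpha L^2\le\mu$,
\begin{align*}
\|D^{t+1}\|^2&\le(1-2\alpha\mu+2\alpha^2L^2)\|D^t\|^2+4\alpha Lv_t+2\alpha\|D^t\|\|r^t\|+2\alpha^2\|r^t\|^2\\
&\le(1-\alpha\mu)\|D^t\|^2+4\alpha Lv_t+\frac{4\alpha}\mu\|r^t\|^2.
\end{align*}
Iterating, and inserting \eqref{eq:var} and \eqref{eq:mean}, proves \eqref{eq:Y}. \qed

\subsection{Proof of Lemma \ref{lem:noise}}

Give each agent an independent stationary symmetric chain on $\{-1,1\}$ with $\E X_i^sX_i^t=q^{|t-s|}$, where $q=2^{-1/\tau}$. Its distance from stationarity after $t$ steps is $q^t/2\le\delta_t$. All agents use
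\[
F_i((u,v,w);x)=\big(2\mu u-\varphi(v,x),\ \nu v-\sigma x,\ \mu w\big),
\]
where $\nu\in[\mu,L/2]$ and $\varphi$, with $\varphi(0,x)=0$, are chosen below. We use three observations.

First, at time $n=kH+t$ the coordinate $v_i^{k,t}$ is a linear combination of past samples with nonnegative coefficients. For $j<t$, the coefficient of $X_i^{n-1-j}$ is $\alpha\sigma(1-\alpha\nu)^j$. All covariances of samples are nonnegative, so dropping terms can only decrease the second moments below.

Second, since $\alpha\nu\le1/2$ and $1/(\alpha\nu)\ge\tau$, for $t\ge1$ we have
\begin{equation}\label{eq:sum}
\sum_{j,l<t}(1-\alpha\nu)^{j+l}q^{|j-l|}\ge c\min\Big\{t,\frac1{\alpha\nu}\Big\}\min\{t,\tau\}.
\end{equation}
To see this, keep the terms with $j,l\le1/(\alpha\nu)$ and $|j-l|<\tau$. Each is at least $1/32$.

Third, by symmetry $f_{k,t}=\E\varphi(v_i^{k,t},X_i^{kH+t})$ does not depend on $i$, and the first coordinate of $\bt^k$ satisfies
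\[
\E\bar u^{k+1}=(1-2\alpha\mu)^H\E\bar u^k+\alpha\sum_{t<H}(1-2\alpha\mu)^{H-1-t}f_{k,t}.
\]
Call $t$ \emph{late} if $t\ge\lfloor H/2\rfloor$. Late indices satisfy $t\ge H/3$ and carry at least half of the weight in this sum. So if all $f_{k,t}\ge0$, and $f_{k,t}\ge f$ for late $t$, then
\begin{equation}\label{eq:u}
\liminf_k\E\bar u^k\ge f/(4\mu).
\end{equation}

\emph{First and third terms.} Take $\nu=\mu$ and $\varphi(v,x)=Lxv/2$. The mean operator is $\operatorname{diag}(2\mu,\mu,\mu)$, and the Lipschitz constant is at most $2\mu+L/2\le L$. The second coordinate of $\bt^k$ is
\[
\alpha\sigma\sum_{j<kH}(1-\alpha\mu)^j\,\frac1N\sum_iX_i^{kH-1-j}.
\]
By \eqref{eq:sum}, its limiting second moment is at least $c\alpha\tau\sigma^2/(\mu N)$. Moreover,
\[
f_{k,t}\ge\tfrac12L\alpha\sigma\sum_{j<t}(1-\alpha\mu)^jq^{j+1},
\]
which is at least $cL\alpha m\sigma$ for late $t$. By \eqref{eq:u}, $\liminf_k\E\bar u^k\ge c\kappa\alpha m\sigma$.

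\emph{Second term.} Take $\nu=L/2$ and $\varphi(v,x)=\sqrt{\mu\nu}\,|v|$. The Lipschitz constant is at most $\nu+\sqrt{\mu\nu}\le L$. Strong monotonicity follows from $2\mu s^2-\sqrt{\mu\nu}\,|st|+\nu t^2\ge\mu(s^2+t^2)$.

Within one chain, $\E X^{s_1}X^{s_2}X^{s_3}X^{s_4}=q^{s_2-s_1}q^{s_4-s_3}$ for $s_1\le\dots\le s_4$, and odd moments vanish. So the mean of any product of four samples is either zero or one of the three products of their pair covariances. For $v=v_i^{k,t}$ this gives $\E v^4\le3(\E v^2)^2$, and H\"older's inequality gives $(\E|v|)^2\ge\E v^2/3$. By \eqref{eq:sum}, for late $t$,
\[
f_{k,t}^2\ge c\mu\nu\,\alpha^2\sigma^2m\min\{H,1/(\alpha\nu)\}\ge c\mu\alpha m\sigma^2\min\{hL,1\}.
\]
Now \eqref{eq:u} gives the second term of $\Ecal$. \qed

\subsection{Proof of Lemma \ref{lem:rot}}

We may assume $\zeta>0$. The following construction is also used for Lemma \ref{lem:res}. Identify $\R^3$ with $\R\times\mathbb C$. Choose $\lambda=\mu+\ii\omega$ with $|\lambda|\le L$, a unit vector $\mathbf n$, and a vector $g_0\perp\mathbf n$ of norm $\zeta$. Let $Q$ be the rotation by $2\pi/N$ about $\mathbf n$, and set
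\[
G(u,w)=(\mu u,\lambda w)+g_0,\qquad F_i(\theta)=Q^iG(Q^{-i}\theta).
\]
These operators are $\mu$-strongly monotone and $L$-Lipschitz. The matrix $\frac1N\sum_iQ^i$ is the projection onto $\R\mathbf n$, so $\theta^*=0$. From a point $x\mathbf n$, the trajectory of agent $i$ is $Q^i$ times the trajectory for $G$. One round therefore amounts to $H$ steps for $G$, followed by projection onto $\R\mathbf n$. Write $\rho=(1-\alpha\lambda)^H$. If $\alpha\le\mu/L^2$, then $|\rho|^2\le\ee^{-\mu h}$.

For the present lemma take $\mathbf n=(0,1)$ and $g_0=(0,-\ii\zeta)$. One round maps $x$ to
\[
x^+=x\re\rho+\zeta\re\big[\ii(1-\rho)/\lambda\big].
\]
Let $x^\circ=\zeta\omega/|\lambda|^2\in[\zeta/(2\omega),\zeta/\omega]$ and $\chi=\mu/\omega\le1/10$. Use the variables $v=x/x^\circ$ and $y=1-v$. Since $\ii\zeta/\lambda=x^\circ(1+\ii\chi)$,
\begin{equation}\label{eq:y}
y^+=\re\big[\rho\,(y+\ii\chi)\big].
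\end{equation}

\emph{Long rounds: $h\omega^2\ge4\mu$.} Here $|\rho|^2\le1/(1+\mu h)\le1/(1+4\chi^2)$, so
\begin{equation}\label{eq:long}
(y^+)^2\le\frac{y^2+\chi^2}{1+4\chi^2}\le\max\{y^2,1/4\}.
\end{equation}

\emph{Short rounds: $h\omega^2<4\mu$.} Here $h\omega\le0.4$ and $\mu h\le0.04$. Write $1-\alpha\lambda=r\ee^{-\ii\phi}$. Then $\alpha\omega/2\le\phi\le2\alpha\omega$, and $1-\mu h\le r^t\le1$ for $t\le H$. Hence $1>\re\rho\ge(1-\mu h)(1-2h^2\omega^2)\ge1-9\mu h$. Since $H\ge2$,
\[
\re\big[\ii(1-\rho)/\lambda\big]=\alpha\sum_{t<H}r^t\sin(t\phi)\ge\frac{\alpha^2\omega}8\sum_{t<H}t\ge\frac{\omega h^2}{32}.
\]
Together with \eqref{eq:y} and $\sin(H\phi)\ge0$, this gives
\begin{equation}\label{eq:short}
v^+\ge v\re\rho+\omega^2h^2/32,\qquad y^+\ge-|y|.
\end{equation}

(a) At the fixed point, the first inequality of \eqref{eq:long} gives $|y|\le1/2$ for long rounds. For short rounds, \eqref{eq:short} gives $v\ge h\omega^2/(288\mu)$. The claim follows from $x=x^\circ v$.

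(b) Start at $x^\circ\mathbf n$, so that $y_0=0$. We show by induction that $|y_j|\le1-a_j$, where $a_j=1/(20+1296j\chi^2)$. For a long round the inductive step follows from \eqref{eq:long}. For a short round, \eqref{eq:short} gives $y_{j+1}\ge-(1-a_j)$ and
\[
v_{j+1}\ge(1-9\mu h)a_j+\omega^2h^2/32\ge a_j-648\chi^2a_j^2\ge a_{j+1}.
\]
The middle step minimizes over $h$. The last uses $1-s\ge1/(1+2s)$ for $s=648\chi^2a_j\le1/2$. Thus $\|\bt^k\|\ge x^\circ a_k\ge c\zeta\omega/(\omega^2+k\mu^2)$. \qed

\subsection{Proof of Lemma \ref{lem:res}}

Use the construction above with
\[
\omega=\min\Big\{\sqrt{L^2-\mu^2},\frac{2\pi}h\Big\},\qquad\mathbf n=(\cos\vartheta,\sin\vartheta),\qquad g_0=\zeta(-\sin\vartheta,\cos\vartheta),
\]
where $\vartheta\in(0,\pi/4]$ is defined by $\sin^2\vartheta=\mu h/(2(\mu h+\varepsilon^2))$. Put $\rho_0=(1-\alpha\mu)^H$. After $H$ steps for $G$ from $x\mathbf n$, the two coordinates are
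\[
\rho_0x\cos\vartheta+\zeta\sin\vartheta\,\frac{1-\rho_0}\mu\qquad\text{and}\qquad\rho x\sin\vartheta-\zeta\cos\vartheta\,\frac{1-\rho}\lambda.
\]
Projecting onto $\mathbf n$, we find that the fixed point is $x\mathbf n$ with
\begin{equation}\label{eq:fix}
x=\zeta\sin\vartheta\cos\vartheta\;\frac{(1-\rho_0)/\mu-\re[(1-\rho)/\lambda]}{(1-\rho_0)\cos^2\vartheta+(1-\re\rho)\sin^2\vartheta}.
\end{equation}

Since $\sqrt{L^2-\mu^2}\ge L-\mu$, we have $0\le2\pi-h\omega\le2\pi\varepsilon+\mu h$. In particular $h\omega\ge5.5$. Write $\rho=\ee^{-s}$ with $s=-H\log(1-\alpha\lambda)-2\pi\ii$. Then $|s-(h\lambda-2\pi\ii)|\le H\alpha^2L^2\le\mu h$, so
\[
0\le\re s\le2\mu h,\qquad|\operatorname{Im}s|\le2\pi\varepsilon+2\mu h.
\]
It follows that $|1-\rho|\le|s|\le1.1$ and
\[
1-\re\rho\le\re s+(\operatorname{Im}s)^2/2\le C(\mu h+\varepsilon^2).
\]
Also $\mu h/2\le1-\rho_0\le\mu h$. The numerator of the fraction in \eqref{eq:fix} is therefore at least $h/2-h/5$. The denominator is positive and, by the choice of $\vartheta$, at most $C\mu h$. Hence $x\ge c(\zeta/\mu)\sin\vartheta$, which is the claim. \qed

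\end{document}
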